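# A Short Proof for Revenue-Utility Assortment Optimization under the Multinomial Logit Model with Totally Unimodular Constraints

Claude

*Autonomous unpublished manuscript*

We consider choosing an assortment to maximize the expected revenue plus $\lambda\ge 0$ times the expected utility under the multinomial logit model. There are $n$ products and $m$ totally unimodular constraints with an integral right side. Sumida et al. (2021) reduce this problem to revenue maximization with shifted revenues, deduce that a parametric linear program generates an optimal assortment, and bound the number of assortments generated. We give a short, self-contained proof of all three statements. The key step is to write down the parameter of the linear program, which is the expected revenue of an optimal assortment minus $\lambda$. One application of $\log u\le u-1$ then shows that the linear program returns an optimal assortment, with no need for the revenue shift. Keeping one assortment for each linear piece of the value function, we show by elementary linear algebra that there are at most $1+\binom{m+n}{m+1}$ candidates. We also sharpen the guarantee of their approximation scheme.

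Key words: assortment optimization, multinomial logit, expected utility, parametric linear programming

## 1. Introduction

An assortment determines both what a firm earns and what its customers gain. Under the multinomial logit model, the first quantity is a ratio of affine functions of the assortment and the second is the logarithm of an affine function. Either one can be maximized through linear optimization over the feasible assortments. Sumida et al. (2021) show that the same is true of their weighted sum.

Their main result has three parts. An optimal assortment maximizes the expected revenue once all product revenues are shifted by a suitable constant (their Theorem 3.2). A linear program (LP) with one parameter generates candidate assortments that include an optimal one (their Theorem 4.1). The number of candidates satisfies three explicit bounds (their Theorem 4.2). We prove all three parts. The only outside result we use, beyond basic linear algebra and convexity, is the integrality of totally unimodular systems.

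**Main Contributions:** Let $\lambda\ge0$ be the weight on the expected utility. There are $n$ products with nonnegative revenues, and $m$ totally unimodular constraints with an integral right side.

*A direct route to the candidates.* The original argument constructs a lower bound on the objective, proves it tight, takes an optimal solution of an auxiliary nonconvex problem, and linearizes the resulting fractional program. We replace this chain with one comparison. For any feasible assortment $\boldsymbol y$, solving the LP with the parameter equal to the expected revenue of $\boldsymbol y$ minus $\lambda$ gives an assortment at least as good as $\boldsymbol y$ (Theorem 4.1).

*Counting in one paragraph.* The original proof of the bound $(m+n)^{1+m}$ takes four lemmas. It enumerates partial bases of the dual LP, attaches a convex function to each, and studies the minimum of these functions. We observe that each breakpoint of the value function is a coordinate of one fixed vector in one of at most $\binom{m+n}{m+1}$ bases (Theorem 4.2). With one candidate per linear piece, this implies the original bound for every $m\ge1$. Appendix A covers other ways of breaking ties.

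*An identity for the revenue shift.* The shift is no longer needed to obtain the candidates, and we derive it separately from an exact formula for the gap in the lower bound (Theorem 3.1). This step condenses the original argument and rests on the same idea. The formula also shows that the approximation scheme of Sumida et al. (2021) with grid ratio $1+\rho$ has relative error at most $\rho^2/2$, provided that a nonempty assortment is feasible (Theorem 5.1).

**Related Literature:** The problem, its two reformulations and the approximation scheme are due to Sumida et al. (2021), as is the use of a tangent to the logarithm. Our parameter value can also be extracted from the proof of their Lemma D.1, which relies on their Theorems 3.2 and 4.1. For the two bounds that require integer data, we keep their method of counting slopes and intercepts, which goes back to Carstensen (1983). Chen et al. (2024) develop a linearization for a wider class of multi-objective assortment problems.

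For $\lambda=0$, our comparison is the improvement step of Dinkelbach (1967). The pattern of computing a threshold from an optimal assortment and verifying it by a subgradient inequality appears in Gallego and Topaloglu (2014) for the nested logit model. We apply that pattern to the revenue-utility objective.

Onn and Rothblum (2004) bound the number of vertices of a projected polytope through its edge directions, and Michini and Wang (2026) use edge directions to count the critical regions of parametric LPs. Our binomial bound can also be obtained by counting edge directions, so we do not claim the bound itself as new. Our argument is a one-parameter counterpart of theirs that needs no edges, normal fans or zonotopes.

**Organization:** Section 2 sets up the problem. Section 3 treats the revenue shift. Section 4, which does not depend on Section 3, constructs and counts the candidates. Section 5 analyzes the approximation scheme, and Section 6 concludes.

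## 2. Problem Formulation

Each product $i\in\mathcal N=\{1,\dots,n\}$ has revenue $r_i\ge0$ and preference weight $v_i>0$. The no-purchase option has weight $v_0>0$. We write $\boldsymbol r=(r_1,\dots,r_n)$, $\boldsymbol v=(v_1,\dots,v_n)$, $\boldsymbol c=(r_1v_1,\dots,r_nv_n)$ and $\boldsymbol e=(1,\dots,1)$. For an assortment $\boldsymbol x\in\{0,1\}^n$, define

$$
V(\boldsymbol x)=\frac{\boldsymbol v^\top\boldsymbol x}{v_0},\qquad W(\boldsymbol x)=1+V(\boldsymbol x),\qquad \mathsf{Rev}(\boldsymbol x;\boldsymbol r)=\frac{\sum_{i\in\mathcal N}r_iv_ix_i}{v_0\,W(\boldsymbol x)}.
$$

Here $\mathsf{Rev}(\boldsymbol x;\boldsymbol r)$ is the expected revenue, $1-1/W(\boldsymbol x)$ is the purchase probability, and $\log W(\boldsymbol x)$ is the expected utility net of that of the no-purchase option.

Let $\mathbf A\in\mathbb R^{m\times n}$ be totally unimodular and $\boldsymbol b\in\mathbb Z^m$. Put $\mathcal P=\{\boldsymbol x\in[0,1]^n:\mathbf A\boldsymbol x\le\boldsymbol b\}$. The feasible assortments form the set $\mathcal F=\mathcal P\cap\{0,1\}^n$, which we assume is nonempty. For such $\mathbf A$ and $\boldsymbol b$, every vertex of $\mathcal P$ is integral (Hoffman and Kruskal 1956). Hence every linear function attains its maximum over $\mathcal P$ at a point of $\mathcal F$.

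Given $\lambda\ge0$, the problem is

$$
Z^*_\lambda=\max_{\boldsymbol x\in\mathcal F}\ \mathsf{Obj}(\boldsymbol x),\qquad\text{where}\quad \mathsf{Obj}(\boldsymbol x)=\mathsf{Rev}(\boldsymbol x;\boldsymbol r)+\lambda\log W(\boldsymbol x). \tag{Revenue-Utility}
$$

## 3. Characterization of an Optimal Assortment

The first reformulation of Sumida et al. (2021) is

$$
\max_{t\ge0,\ \boldsymbol x\in\mathcal F}\ \mathsf{Par}(t,\boldsymbol x),\qquad\text{where}\quad \mathsf{Par}(t,\boldsymbol x)=\mathsf{Rev}(\boldsymbol x;\boldsymbol r+\lambda(1+t)\boldsymbol e)+\lambda(\log(1+t)-t). \tag{Parametric}
$$

For fixed $t$, this is revenue maximization with every revenue raised by $\lambda(1+t)$. The next theorem is their Theorem 3.2.

**Theorem 3.1 (Revenue Shift)** *Whenever $(t^*,\boldsymbol x^*)$ solves the* Parametric *problem, $\boldsymbol x^*$ solves the* Revenue-Utility *problem. Whenever $\boldsymbol x^*$ solves the* Revenue-Utility *problem, $(V(\boldsymbol x^*),\boldsymbol x^*)$ solves the* Parametric *problem.*

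*Proof:* The shift adds $\lambda(1+t)(1-1/W(\boldsymbol x))$ to the expected revenue. Collecting terms, we get

$$
\mathsf{Par}(t,\boldsymbol x)=\mathsf{Obj}(\boldsymbol x)-\lambda\,(u-1-\log u),\qquad\text{where}\quad u=\frac{1+t}{W(\boldsymbol x)}. \tag{1}
$$

Since $\log u\le u-1$, with equality at $u=1$, the maximum of $\mathsf{Par}(t,\boldsymbol x)$ over $t\ge0$ equals $\mathsf{Obj}(\boldsymbol x)$ and is attained at $t=V(\boldsymbol x)$. Maximizing over $\boldsymbol x\in\mathcal F$ gives both statements. ■

## 4. Constructing and Counting Candidate Assortments

The second reformulation is the following LP, which has a parameter $\gamma\in\mathbb R$ and does not involve $\lambda$:

$$
\mathsf{LP}(\gamma)=\max_{\boldsymbol x\in\mathcal P}\ \sum_{i\in\mathcal N}(r_i-\gamma)\,v_i\,x_i=\max_{\boldsymbol x\in\mathcal P}\ (\boldsymbol c-\gamma\boldsymbol v)^\top\boldsymbol x. \tag{Candidate LP}
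$$

Let $\boldsymbol x_{\mathsf{LP}}(\gamma)\in\mathcal F$ be any binary optimal solution. The next theorem contains Theorem 4.1 of Sumida et al. (2021) and identifies the parameter to use.

**Theorem 4.1 (Explicit Candidate)** *Let $\boldsymbol y\in\mathcal F$ and $\gamma=\mathsf{Rev}(\boldsymbol y;\boldsymbol r)-\lambda$. Then $\mathsf{Obj}(\boldsymbol x_{\mathsf{LP}}(\gamma))\ge\mathsf{Obj}(\boldsymbol y)$. In particular, however ties are broken, $\{\boldsymbol x_{\mathsf{LP}}(\gamma):\gamma\in\mathbb R\}$ contains an optimal solution to the* Revenue-Utility *problem for every $\lambda\ge0$.*

*Proof:* The objective of the Candidate LP equals $v_0\,W(\boldsymbol x)\,(\mathsf{Rev}(\boldsymbol x;\boldsymbol r)-\gamma)+v_0\gamma$. Comparing its values at $\boldsymbol x=\boldsymbol x_{\mathsf{LP}}(\gamma)$ and at $\boldsymbol y$ gives

$$
W(\boldsymbol x)\,\big(\mathsf{Rev}(\boldsymbol x;\boldsymbol r)-\mathsf{Rev}(\boldsymbol y;\boldsymbol r)+\lambda\big)\ \ge\ \lambda\,W(\boldsymbol y).
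$$

Dividing by $W(\boldsymbol x)$ and using $u-1\ge\log u$, we obtain

$$
\mathsf{Rev}(\boldsymbol x;\boldsymbol r)-\mathsf{Rev}(\boldsymbol y;\boldsymbol r)\ \ge\ \lambda\left(\frac{W(\boldsymbol y)}{W(\boldsymbol x)}-1\right)\ \ge\ \lambda\log\frac{W(\boldsymbol y)}{W(\boldsymbol x)}.
$$

This says that $\mathsf{Obj}(\boldsymbol x)\ge\mathsf{Obj}(\boldsymbol y)$. For the last statement, take $\boldsymbol y$ optimal. ■

For example, suppose that $\mathcal F=\{0,1\}^n$ and $\boldsymbol y$ is optimal. By the theorem, it is optimal to offer exactly the products with $r_i\ge\mathsf{Rev}(\boldsymbol y;\boldsymbol r)-\lambda$. This is the revenue-ordered property in their Corollary 3.3.

We now count the candidates. The function $\mathsf{LP}(\cdot)$ is the maximum of the lines $\gamma\mapsto\boldsymbol c^\top\boldsymbol x-\gamma\,\boldsymbol v^\top\boldsymbol x$ over $\boldsymbol x\in\mathcal F$, so it is convex and piecewise linear. Let $\gamma_1<\dots<\gamma_{L-1}$ be its breakpoints. Choose $\boldsymbol x^1,\dots,\boldsymbol x^L\in\mathcal F$ whose lines give its $L$ pieces from left to right.

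We break ties by setting $\boldsymbol x_{\mathsf{LP}}(\gamma)=\boldsymbol x^k$ on the $k$th piece, using the piece to the right at a breakpoint. There are then $L$ candidates, and $L$ is the quantity that Sumida et al. (2021) bound in the proof of their Theorem 4.2.

**Theorem 4.2 (Number of Candidates)** *The number $L$ of linear pieces of $\mathsf{LP}(\cdot)$ satisfies the following bounds.*

*(i) We have $L\le1+\binom{m+n}{m+1}$. In particular, $L\le(m+n)^{1+m}$ if $m\ge1$.*

*(ii) If every $v_i$ is an integer, then $L\le1+n\max_{i\in\mathcal N}v_i$.*

*(iii) If every $r_iv_i$ is an integer, then $L\le2+2n\max_{i\in\mathcal N}r_iv_i$.*

*Proof:* Let $\boldsymbol d^k=\boldsymbol x^k-\boldsymbol x^{k+1}$. At $\gamma_k$, both $\boldsymbol x^k$ and $\boldsymbol x^{k+1}$ are optimal and the slope strictly increases, so

$$
\boldsymbol v^\top\boldsymbol d^k>0\qquad\text{and}\qquad \boldsymbol c^\top\boldsymbol d^k=\gamma_k\,\boldsymbol v^\top\boldsymbol d^k. \tag{2}
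$$

(i) Up to sign, each inequality defining $\mathcal P$ has one of $m+n$ normals, namely a row of $\mathbf A$ or a unit vector. Fix $k$, let $\boldsymbol z$ be the midpoint of $\boldsymbol x^k$ and $\boldsymbol x^{k+1}$, and let $S$ be the span of the normals of the inequalities that are tight at $\boldsymbol z$. Then

$$
\boldsymbol c-\gamma_k\boldsymbol v\overset{(a)}{\in}S\qquad\text{and}\qquad\boldsymbol v\overset{(b)}{\notin}S.
$$

For (a), if $\boldsymbol w\perp S$, then $\boldsymbol z\pm\epsilon\boldsymbol w\in\mathcal P$ for small $\epsilon>0$, so the optimality of $\boldsymbol z$ forces $(\boldsymbol c-\gamma_k\boldsymbol v)^\top\boldsymbol w=0$. For (b), an inequality that is tight at the midpoint is tight at both endpoints, so $\boldsymbol d^k\perp S$, whereas $\boldsymbol v^\top\boldsymbol d^k>0$. Now choose a basis of $S$ among the normals, append $\boldsymbol v$, and complete to a basis of $\mathbb R^n$ with unit vectors. This basis consists of $\boldsymbol v$ and $n-1$ normals. By (a), the coordinate of $\boldsymbol c$ along $\boldsymbol v$ in this basis is $\gamma_k$. Thus each breakpoint is determined by a choice of $n-1$ of the $m+n$ normals, which gives

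$$
L-1\ \le\ \binom{m+n}{n-1}=\binom{m+n}{m+1}\ \le\ \frac{n\,(m+n)^m}{(m+1)!}. \tag{3}
$$

For $m\ge1$, it follows that $L\le(1+n)(m+n)^m\le(m+n)^{1+m}$.

(ii) By (2), the numbers $\boldsymbol v^\top\boldsymbol x^k$ are distinct integers in $[0,\,n\max_{i\in\mathcal N}v_i]$.

(iii) By (2), the numbers $\boldsymbol c^\top\boldsymbol x^k$ strictly increase across negative breakpoints and strictly decrease across positive ones. Hence they take each integer value in $[0,\,n\max_{i\in\mathcal N}r_iv_i]$ at most twice. ■

Since $(m+n)^m\ge m!$, inequality (3) also implies the finer bound $(1+n)(m+n)^m/m!$ from Appendix A of Sumida et al. (2021). The condition $m\ge1$ is implicit in their bound $(m+n)^{1+m}$. With $m=0$ and distinct revenues there are $n+1$ candidates, counting the empty assortment, which matches the binomial bound in (i).

## 5. Approximation Scheme

Identity (1) also gives a short analysis of the scheme in Section 6 of Sumida et al. (2021). Let $V_{\min}$ and $V_{\max}$ be the smallest and largest of the ratios $v_i/v_0$ over $i\in\mathcal N$. For $\rho>0$, let $\mathsf{Grid}$ consist of the endpoints of $[V_{\min},nV_{\max}]$ and the integer powers of $1+\rho$ in this interval. This is their grid with the weights scaled so that $v_0=1$.

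For each $t\in\mathsf{Grid}$, the scheme finds a maximizer $\widehat{\boldsymbol x}_t$ of $\mathsf{Rev}(\boldsymbol x;\boldsymbol r+\lambda(1+t)\boldsymbol e)$ over $\mathcal F$. Its output $\widehat{\boldsymbol x}$ is the one with the largest value of $\mathsf{Obj}$.

**Theorem 5.1 (Quadratic Error)** *If $\mathcal F$ contains a nonempty assortment, then for every $\rho>0$,*

$$
\mathsf{Obj}(\widehat{\boldsymbol x})\ \ge\ \left(1-\frac{\rho}{1+\rho}\,\min\Big\{1,\frac\rho2\Big\}\right)Z^*_\lambda\ \ge\ \frac{Z^*_\lambda}{1+\rho}.
$$

*Proof:* The function $\mathsf{Obj}$ is nonnegative and vanishes at the empty assortment, so some optimal $\boldsymbol x^*$ is nonempty. Choose $t\in\mathsf{Grid}$ with $t\le V(\boldsymbol x^*)\le(1+\rho)t$, and put $a=\log W(\boldsymbol x^*)-\log(1+t)\ge0$. Then

$$
\mathsf{Obj}(\widehat{\boldsymbol x})\ \ge\ \mathsf{Obj}(\widehat{\boldsymbol x}_t)\ \overset{(a)}{\ge}\ \mathsf{Par}(t,\widehat{\boldsymbol x}_t)\ \ge\ \mathsf{Par}(t,\boldsymbol x^*)\ \overset{(b)}{=}\ Z^*_\lambda-\lambda(e^{-a}-1+a)\ \overset{(c)}{\ge}\ Z^*_\lambda-\lambda a\min\Big\{1,\frac a2\Big\},
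$$

where (a) and (b) use (1), and (c) uses $e^{-a}\le\min\{1,\,1-a+a^2/2\}$.

We bound $a$ in two ways. From $W(\boldsymbol x^*)\le(1+\rho)(1+t)$, we get $a\le\rho$. From $W(\boldsymbol x^*)\le1+(1+\rho)t\le(1+t)^{1+\rho}$, we get $\lambda a\le\frac{\rho}{1+\rho}\,\lambda\log W(\boldsymbol x^*)\le\frac{\rho}{1+\rho}Z^*_\lambda$. Substituting both bounds finishes the proof. ■

The guarantee $Z^*_\lambda/(1+\rho)$ is their Theorem 6.2. By the sharper guarantee, $\rho=\sqrt{2\epsilon}$ suffices for a relative error of $\epsilon\in(0,1)$. The scheme then solves $O(1+\epsilon^{-1/2}\log(nV_{\max}/V_{\min}))$ revenue maximization problems, where the original analysis has $\epsilon^{-1}$ in place of $\epsilon^{-1/2}$. This is the familiar rate for approximating a convex function by tangents (Rote 1992).

## 6. Conclusion

We obtained the candidate assortments by comparing two values of one LP, and counted them by reading each breakpoint as a coordinate in a basis. Total unimodularity serves only to make the LP return assortments. Theorems 3.1 and 4.1 hold with the same proofs for any nonempty $\mathcal F\subseteq\{0,1\}^n$, provided that the linear objective is maximized over $\mathcal F$ itself. Our arguments do not settle the complexity of solving the Revenue-Utility problem exactly when $m$ is part of the input.

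## References

Carstensen, P. J. 1983. Complexity of some parametric integer and network programming problems. *Mathematical Programming* **26**(1) 64–75.

Chen, Z., H. Zhang, H. Li, S. Webster. 2024. Multi-objective assortment optimization: Profit, risk, customer utility, and beyond. *Foundations and Trends in Technology, Information and Operations Management* **18**(1) 103–115.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* **13**(7) 492–498.

Gallego, G., H. Topaloglu. 2014. Constrained assortment optimization for the nested logit model. *Management Science* **60**(10) 2583–2601.

Hoffman, A. J., J. B. Kruskal. 1956. Integral boundary points of convex polyhedra. H. W. Kuhn, A. W. Tucker, eds., *Linear Inequalities and Related Systems*. Princeton University Press, Princeton, NJ, 223–246.

Michini, C., Y. Wang. 2026. Polyhedral structures for parametric linear programs. arXiv:2612.23316.

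Onn, S., U. G. Rothblum. 2004. Convex combinatorial optimization. *Discrete & Computational Geometry* **32**(4) 549–566.

Rote, G. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* **48** 337–361.

Sumida, M., G. Gallego, P. Rusmevichientong, H. Topaloglu, J. Davis. 2021. Revenue-utility tradeoff in assortment optimization under the multinomial logit model with totally unimodular constraints. *Management Science* **67**(5) 2845–2869. Result numbers refer to the manuscript dated September 6, 2021.

## Appendix A: Other Tie-Breaking Rules

At a breakpoint, a different rule may select an assortment that belongs to neither adjacent piece. We show that the three bounds of Sumida et al. (2021) continue to hold, apart from one degenerate case.

**Lemma A.1** *Suppose that ties in the* Candidate LP *are broken by an arbitrary fixed priority order on $\mathcal F$, and let $L'$ be the number of assortments selected as $\gamma$ ranges over $\mathbb R$.*

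*(i) If $m\ge1$, then $L'\le(m+n)^{1+m}$.*

*(ii) If $\boldsymbol v$ is integral, then $L'\le1+n\max_{i\in\mathcal N}v_i$.*

*(iii) If $\boldsymbol c$ is integral and nonzero, then $L'\le2+2n\max_{i\in\mathcal N}r_iv_i$.*

*Proof:* Assortments with the same line are tied for every $\gamma$, so at most one of them is ever selected. The selected assortments therefore give distinct supporting lines of $\mathsf{LP}(\cdot)$.

(i) The interior of each piece contributes one line, and each breakpoint contributes at most one more. By (3), we get $L'\le2L-1\le1+n(m+n)^m\le(m+n)^{1+m}$.

(ii) Distinct supporting lines have distinct slopes, and the slopes are integers in $[-n\max_{i\in\mathcal N}v_i,\,0]$.

(iii) Let $C=n\max_{i\in\mathcal N}r_iv_i>0$. Distinct lines with a common intercept meet only at $\gamma=0$. Hence each intercept in $\{0,\dots,C-1\}$ accounts for at most one assortment selected on $\gamma<0$ and at most one on $\gamma>0$. Only $\boldsymbol e$ can have intercept $C$, and one assortment is selected at $\gamma=0$. Thus $L'\le2C+2$. ■

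The condition $\boldsymbol c\ne\boldsymbol0$ cannot be dropped for arbitrary priority orders. If $\boldsymbol r=\boldsymbol 0$, $\mathcal F=\{0,1\}^2$ and $(1,0)$ has top priority, then $(1,1)$, $(1,0)$ and $(0,0)$ are all selected, while the bound equals two. Under the rule in Section 4, Theorem 4.2 covers this case as well.
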